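# Outlier Removal Power of Band-Limited Super-Resolution with Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-resolution by a factor $M$ fuses $N$ low resolution images, of which $N_c$ may be contaminated by arbitrary outliers. We ask how large $N$ must be, whatever the size of the scene, when the motions include rotations. The model is a band-limited image on the whole plane, point-sampled under known rigid motions. For any rotations and almost all translations, a non-convex trimmed fit removes the outliers and is stable to noise as soon as $N-2N_c>M^2+2\sqrt2\,M$. No method can do so if $N-2N_c<M^2$. The proof rests on a criterion valid in any dimension: a finite union of shifted lattices stably samples every compact spectrum in a bounded open set $U$ if and only if no nonzero trigonometric polynomial with frequencies in $U$ vanishes on it. The $L^1$ fit is much weaker. For large $M$ and almost all rotations, it forgives no contaminated image unless $N>\exp(cM^2\sqrt{\log M})$. For uniformly random rotations, $N\ge N_c\exp(CM^2\log M)$ suffices with high probability.

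**Keywords:** super-resolution, outliers, stable sampling, unions of lattices, L1-norm

## 1 Introduction

### 1.1 Problem Statement and State of the Art

Multi-image super-resolution (SR) estimates a high resolution (HR) image from low resolution (LR) images that sample the scene on different grids. The $L^1$ data fit is the usual protection against outliers [1]. Building on $L^1$ decoding [2], Traonmilin, Ladjal and Almansa [3] characterized the outliers that this fit forgives, and asked how many images allow exact recovery without regularization. Their bounds involve the conditioning of the SR operator. For a fixed image size and random rigid motions, this operator almost surely has full rank when $N\ge M^2$ [4], and its conditioning has been studied as $N\to\infty$ [4,5].

These results do not say what a fixed number of images can guarantee when the scene is large. For translations, the samples form a periodic set, and stability reduces to the invertibility of finite matrices [6]. Rotations destroy periodicity. The relative positions of the grids drift across the scene and, for generic angles, come arbitrarily close to every degenerate configuration.

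The underlying question is whether a union of incommensurable lattices is a set of stable sampling. Landau [7] showed that its density must be at least the measure of the spectrum. In dimension two and higher, density alone is not sufficient. Beurling's sufficient condition [8] requires gaps of size $O(1/M)$, whereas generically rotated unit grids leave gaps of unit size, however many there are. The sampling theorems of Walnut [9] and of Behmard and Faridani [10] treat unions of lattices with spectra specially adapted to them. Unnikrishnan and Vetterli [11] treat unions of families of parallel lines or hyperplanes. Simple quasicrystals [12] and other designed sets [13] approach Landau's bound, but they are not unions of rotated grids. To our knowledge, no sufficient condition close to Landau's was known for arbitrary rotations. Sharp $L^1$ thresholds are known for continuous data in one variable [14,15], where this difficulty does not arise.

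### 1.2 Contributions

**Section 2** sets up the model on the whole plane. In **Section 3**, we characterize stable sampling on finite unions of shifted lattices by an algebraic condition (Theorem 1). We deduce that, for almost all shifts, Landau's necessary condition is sufficient up to a boundary term (Theorem 2). Both results hold in every dimension and for spectra of any shape.

In **Section 4**, we return to outliers. For any rotations and almost all translations, the number of images needed to remove $N_c$ contaminated ones is $2N_c+M^2+O(M)$ (Theorem 3). For random rotations, the number that the $L^1$ fit needs to remove a single one is $\exp(M^{2+o(1)})$ (Theorem 4).

All guarantees are worst-case over the plane. The noise constant in Theorem 3 is not explicit, and Theorem 4 shows that it must be very large for generic rotations and large $M$. The places where the $L^1$ fit fails may lie far outside a given finite field of view.

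## 2 Super-Resolution Model on the Plane

### 2.1 Low Resolution Image Generation

We write $e(s)=e^{2\pi is}$, $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$ and $\hat u(\xi)=\int u(x)e(-x\cdot\xi)\,dx$. Lebesgue measure is denoted by $|E|$ and cardinality by $\#E$. For a compact set $\Omega\subset\mathbb R^d$, $PW(\Omega)$ is the space of $L^2$ functions whose spectrum lies in $\Omega$. Unnumbered constants $c,C$ may change from line to line.

The unit of length is the LR pixel, and $M\ge1$ is an integer. An HR image is a real function on $\mathbb R^2$ with spectrum in $\Omega_M=[-M/2,M/2]^2$. The LR images are

$$A_ju=u|_{X_j},\qquad X_j=R_j\mathbb Z^2+t_j,\qquad j=1,\dots,N, \tag{1}$$

where $R_j$ is the rotation of angle $\theta_j$. The motions are known. We set $Au=(A_ju)_j$. The observations are $w_j=A_ju_0+n_j$, except on an unknown set $\mathcal S$ of at most $N_c$ images, where they are arbitrary.

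### 2.2 Variational Formulations

The *trimmed fit* minimizes, over square integrable HR images,

$$\Phi(u)=\min_{\#\mathcal S=N_c}\Big(\sum_{j\notin\mathcal S}\|A_ju-w_j\|_2^2\Big)^{1/2}. \tag{2}$$

The $L^1$ *fit* minimizes $\sum_j\|A_ju-w_j\|_1$ over integrable HR images, for summable data. As in [3], it *forgives* $\mathcal S$ if $u_0$ is the unique minimizer whenever $w_j=A_ju_0$ for all $j\notin\mathcal S$. This is equivalent to the non-concentration property

$$\sum_{j\in\mathcal S}\|A_ju\|_1<\sum_{j\notin\mathcal S}\|A_ju\|_1\qquad\text{for all }u\ne0. \tag{3}$$

The equivalence is Theorem 1 of [3], whose proof does not use finite dimension.

We will use the Bernstein and Plancherel–Pólya inequalities. For an integrable HR image $u$ and a tiling of the plane by unit squares $Q$,

$$\|\partial^\alpha u\|_1\le(\pi M)^{|\alpha|}\|u\|_1,\qquad \sum_Q\sup_Q|u|\le CM^2\|u\|_1, \tag{4}$$

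with $C$ absolute. In particular, $\|A_ju\|_1\le CM^2\|u\|_1$.

## 3 Stable Families of Grids

### 3.1 Definitions

In this section functions are complex valued, and a *grid* is a set $X_j=\Lambda_j+t_j$, where $\Lambda_j$ is any full-rank lattice of $\mathbb R^d$. The dual lattice is $\Lambda_j^*$. Its fundamental domains have measure $\operatorname{dens}\Lambda_j$, the density of $\Lambda_j$. We put $X=X_1\cup\dots\cup X_N$. A *trigonometric polynomial* is a finite sum $\sum_\xi a(\xi)e(\xi\cdot x)$ with arbitrary frequencies $\xi\in\mathbb R^d$.

**Definition 1. Stable Grids.** *The grids are $\Omega$-stable if there is a constant $C$ such that $\|u\|_2^2\le C\sum_j\sum_{x\in X_j}|u(x)|^2$ for all $u\in PW(\Omega)$.*

**Definition 2. Determining Grids.** *The grids are $U$-determining if no nonzero trigonometric polynomial with frequencies in $U$ vanishes on $X$.*

**Definition 3. Independent Lattices.** *The lattices are independent if $\gamma_1+\dots+\gamma_N=0$ with $\gamma_j\in\Lambda_j^*$ implies that every $\gamma_j$ is zero.*

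We call rotations independent if the lattices $R_j\mathbb Z^2$ are. This holds for almost all angles, since each of the countably many possible relations defines a null set.

Define the aliasing operators

$$(T_ja)(\xi)=\sum_{\gamma\in\Lambda_j^*}e(\gamma\cdot t_j)\,a(\xi+\gamma). \tag{5}$$

By linear independence of the characters of $\Lambda_j$, the polynomial with coefficients $a$ vanishes on $X_j$ if and only if $T_ja=0$. This is one linear equation for each coset of $\Lambda_j^*$. Similarly, $u\in PW(\Omega)$ vanishes on $X_j$ if and only if $T_j\hat u=0$ almost everywhere. Indeed, up to normalization, its samples are the Fourier coefficients of the periodic function $e(\xi\cdot t_j)T_j\hat u(\xi)$.

We will count frequencies as follows. A finitely generated subgroup $\Gamma$ of $\mathbb R^d$ is isomorphic to some $\mathbb Z^m$. We call *boxes* the subsets $B\subset\Gamma$ that correspond to cubes. For a nonempty finite set $F\subset\Gamma$, let $\partial_FB=\{b\in B:b+F\not\subset B\}$. As the box grows,

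$$\frac{\#(B+F)}{\#B}\to1,\qquad\frac{\#\partial_FB}{\#B}\to0. \tag{6}$$

For every finite set $B$ and measurable set $E$,

$$\int_{\mathbb R^d}\#\big((\xi+B)\cap E\big)\,d\xi=\#B\,|E|. \tag{7}$$

### 3.2 Characterization of Stability by Trigonometric Polynomials

**Theorem 1.** *Let $U\subset\mathbb R^d$ be bounded and open. For any finite family of grids, the following are equivalent:*

1. *The grids are $\Omega$-stable for every compact $\Omega\subset U$.*
2. *The grids are $U$-determining.*

The main point is that a single function vanishing on the grids generates, in a slightly larger band, a family of such functions with positive dimension per unit volume. This dimension can then be computed on the frequency side. Step 1 below is Beurling's weak limit method [8], with the passage from $L^2$ to $L^\infty$ used by Olevskii and Ulanovskii [13]. Step 4 is a boundary argument known for amenable groups [16] and quasicrystal Hamiltonians [17].

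*Proof.* $1\Rightarrow2$: Suppose that a nonzero polynomial with frequencies in $U$ vanishes on $X$. Multiply it by a nonzero Schwartz function with small enough spectrum. The product contradicts stability.

$2\Rightarrow1$: Suppose that the grids are not $\Omega$-stable for some compact $\Omega\subset U$. Choose $I=[-\varepsilon,\varepsilon]^d$ such that $\Omega'=\Omega+3I\subset U$. We look for a nonzero polynomial with frequencies in $\Omega'$ that vanishes on $X$.

*Step 1: one function that vanishes on the grids.* Let $\phi$ be a Schwartz function with spectrum in $I$ and $\phi(0)=1$. Suppose that $\|g\|_\infty\le C\sup_X|g|$ for all $g\in PW(\Omega+I)$. Applying this to $g=u\,\phi(\cdot-x)$, with $u\in PW(\Omega)$, gives

$$|u(x)|^2\le C^2\sum_{y\in X}|u(y)|^2|\phi(y-x)|^2 .$$

Integration in $x$ would give $\Omega$-stability. Hence there are functions $g_n\in PW(\Omega+I)$ and points $x_n$ with $\|g_n\|_\infty=1$, $|g_n(x_n)|\ge1/2$ and $\sup_X|g_n|\to0$.

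The $g_n$ are uniformly Lipschitz by Bernstein's inequality. Along a subsequence, $g_n(\cdot+x_n)$ converges locally uniformly to a bounded function $g$, and $t_j-x_n\to t_j'$ modulo $\Lambda_j$ for every $j$. The function $f=g\phi/g(0)$ belongs to $PW(\Omega+2I)$, satisfies $f(0)=1$, and vanishes on the grids $X_j'=\Lambda_j+t_j'$.

It is enough to find the polynomial for the grids $X_j'$. Indeed, let $p$ be such a polynomial. A subsequence of $p(\cdot-x_n)$ converges to a polynomial with the same frequencies and the same moduli of coefficients. This limit vanishes at each $y\in X_j$, because $\operatorname{dist}(y-x_n,X_j')\to0$ and $p$ is Lipschitz. From now on we assume that $X_j'=X_j$.

*Step 2: many localized functions that vanish on the grids.* For $n\ge1$, let $\psi_n(x)=\prod_{i=1}^d\operatorname{sinc}(\varepsilon x_i/n)^{2n}$. Let $W_n$ be the space of functions

$$h(x)=f(x)\,\psi_n(x)\,P(x/n),$$

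where $P$ is an algebraic polynomial of degree at most $n$ in each variable. The factor $\psi_nP(\cdot/n)$ is bounded and has spectrum in $I$. Thus $W_n\subset PW(\Omega')$, its elements vanish on $X$, and $\dim W_n=(n+1)^d$. The constants below do not depend on $n$ or $P$.

Let $\zeta$ range over the torus $|\zeta_1|=\dots=|\zeta_d|=1$ in $\mathbb C^d$, with its uniform probability measure. Fourier inversion gives $|h(n\zeta)|\le C^n\|h\|_2$. The function $f\psi_n$ is entire and equals $1$ at the origin, so $\int\log|(f\psi_n)(n\zeta)|\,d\zeta\ge0$ by Jensen's inequality in each variable. Therefore

$$\exp\int\log|P(\zeta)|\,d\zeta\le C^n\|h\|_2 .$$

By Mahler's inequality [18], each coefficient of $P$ has modulus at most $2^{dn}$ times the left side. Since $|\operatorname{sinc}(\varepsilon s)|\le C/\max(1,|s|)$ for real $s$, there is $C_1\ge1$ such that

$$|\psi_n(x)P(x/n)|\le C_1^n\|h\|_2\prod_i\max(1,|x_i|/n)^{-n},\qquad x\in\mathbb R^d .$$

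Outside the cube $Q_n=[-2C_1n,2C_1n]^d$, this gives $|h|\le2^{-n}\|h\|_2|f|$. For large $n$ we obtain

$$\int_{Q_n}|h|^2\ge\tfrac12\|h\|_2^2\qquad\text{for all }h\in W_n. \tag{8}$$

*Step 3: transfer to discrete frequencies.* Consider

$$H=\sum_j1_{\Omega'}T_j1_{\Omega'} .$$

This operator involves only shifts in the finite set $F=\bigcup_j\Lambda_j^*\cap(\Omega'-\Omega')$. It acts boundedly on $L^2(\Omega')$, and also on $\ell^2(\Omega')$, where $\Omega'$ carries the counting measure. The quadratic form of its $j$-th term is the integral, respectively the sum, of $|T_ja|^2$ over $\mathbb R^d/\Lambda_j^*$. On both spaces, $H$ is therefore positive semidefinite, and its kernel is given by the equations $T_ja=0$ for all $j$.

Let $\beta$ exceed both operator norms, and let $G_m=(\mathrm{Id}-H/\beta)^m$. On both spaces,

$$(G_ma)(\xi)=\sum_\gamma g_{m,\gamma}(\xi)\,a(\xi+\gamma).$$

The sum runs over finitely many distinct vectors $\gamma$. The coefficients $g_{m,\gamma}$ are bounded Borel functions, the same for both spaces, and vanish unless $\xi$ and $\xi+\gamma$ lie in $\Omega'$.

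On $L^2(\Omega')$, $G_m$ dominates the orthogonal projection onto $\ker H$, which contains $\hat h$ for all $h\in W_n$. Let $(h_i)$ be an orthonormal basis of $W_n$, and let $k_x(\xi)=e(-x\cdot\xi)1_{\Omega'}(\xi)$, so that $h_i(x)=\langle\hat h_i,k_x\rangle$. Then

$$\sum_i|h_i(x)|^2\le\langle G_mk_x,k_x\rangle=\sum_\gamma e(-x\cdot\gamma)\int g_{m,\gamma}.$$

Average over $x\in Q_n$ and let $n\to\infty$ with $m$ fixed. The terms with $\gamma\ne0$ disappear, and (8) gives

$$\int g_{m,0}\ge\tfrac12(4C_1)^{-d}\qquad\text{for every }m .$$

On $\ell^2(\Omega')$, we have $g_{m,0}(\xi)=\langle G_m\delta_\xi,\delta_\xi\rangle\le1$. As $m\to\infty$, this decreases to $\omega(\xi)=\langle\Pi\delta_\xi,\delta_\xi\rangle$, where $\Pi$ is the orthogonal projection onto the kernel of $H$ in $\ell^2(\Omega')$. Extend $\omega$ by zero outside $\Omega'$. Dominated convergence gives

$$\int\omega>0. \tag{9}$$

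*Step 4: a solution with finite support.* Suppose that this kernel contains no nonzero element of finite support. Let $B$ be a box of the group generated by $F$, and let $\xi\in\mathbb R^d$.

Take an element $a$ of the kernel that vanishes on $\xi+\partial_FB$, and let $a'=a1_{\xi+B}$. If $a'$ is nonzero at a point $\xi+b$ of some coset of $\Lambda_j^*$, then $b\notin\partial_FB$. The intersection of this coset with $\Omega'$ lies in $\xi+b+F\subset\xi+B$, so $a'=a$ on the coset. It follows that $T_ja'=0$ for every $j$, and hence that $a'=0$.

The restriction to $\xi+B$ of an element of the kernel is thus determined by its values on $(\xi+\partial_FB)\cap\Omega'$. The trace of the positive contraction $1_{\xi+B}\Pi1_{\xi+B}$ is at most its rank, so

$$\sum_{b\in B}\omega(\xi+b)\le\#\big((\xi+\partial_FB)\cap\Omega'\big).$$

Integration in $\xi$ gives $\#B\int\omega\le\#\partial_FB\,|\Omega'|$. For large boxes, this contradicts (6) and (9).

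The kernel therefore contains a nonzero element of finite support. Its values are the coefficients of the required polynomial. $\square$

### 3.3 Sufficient Density for Stability

**Theorem 2.** *Let $\Lambda_1,\dots,\Lambda_N$ be lattices in $\mathbb R^d$, and let $\Delta=\sum_j\operatorname{dens}\Lambda_j$.*

1. *Let $\Omega$ and $K$ be nonempty compact sets, where $K$ contains a measurable fundamental domain of each $\Lambda_j^*$. If*
$$\Delta>|\Omega+K|-|K|, \tag{10}$$
*then the grids are $\Omega$-stable for almost all $(t_1,\dots,t_N)$. If the lattices are independent, this holds for all $(t_1,\dots,t_N)$.*
2. *If $U$ is bounded and open and $\Delta<|U|$, then the grids are not $U$-determining, whatever the shifts.*

The second part is an algebraic form of Landau's condition. For the first, we build a triangular system of polynomials, as in Newton interpolation and in the recursion of [10].

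*Proof.* Part 1. Choose a bounded open set $U\supset\Omega$ with $\Delta+|K|>|U+K|$. Let $\mathcal E$ be the set of $t=(t_1,\dots,t_N)$ for which the grids are not $U$-determining. By Theorem 1, it suffices to show that $\mathcal E$ is null, and that it is empty for independent lattices.

The set $\mathcal E$ is measurable. Indeed, consider the polynomials with a unit coefficient vector and at most $m$ frequencies, at distance at least $1/m$ from each other and from the complement of $U$. They form a compact family. The shifts for which one of them vanishes on $X$ form a closed set, and $\mathcal E$ is the union of these sets over $m$.

Suppose that $\mathcal E$ has positive measure. We construct shifts $t_1,\dots,t_N$ and nonzero polynomials $p_0,\dots,p_N$ with frequencies in $U$ such that, for $1\le n\le N$,

$$p_n=0\text{ on }X_1\cup\dots\cup X_n,\qquad p_{n-1}\text{ has no zero on }X_n. \tag{11}$$

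Let $p_0$ be a single exponential. Suppose that $t_1,\dots,t_{n-1}$ and $p_{n-1}$ have been chosen, and that the section of $\mathcal E$ over these shifts has positive measure. By Fubini's theorem, for $t_n$ in a set of positive measure, the next section has positive measure (or, when $n=N$, is nonempty). The zero set of $p_{n-1}$ is null, so $X_n$ avoids it for almost all $t_n$. Choose $t_n$ with both properties. The new section is nonempty, so $p_n$ exists.

Let $K_n\subset K$ be a fundamental domain of $\Lambda_n^*$ for $n\le N$, and put $K_{N+1}=K$. Let $F$ be the set of all frequencies of $p_0,\dots,p_N$, and let $B$ be a box of the group generated by $F$. For $\xi\in\mathbb R^d$, consider the linear map

$$(q_1,\dots,q_{N+1})\longmapsto\sum_{n=1}^{N+1}p_{n-1}q_n,$$

where $q_n$ is a polynomial with frequencies in $(\xi+B)\cap K_n$.

This map is injective. Suppose that the sum is zero and that $q_1=\dots=q_{n-1}=0$, with $n\le N$. By (11), $q_n$ vanishes on $X_n$. Its frequencies are distinct modulo $\Lambda_n^*$, so $q_n=0$. At the end we are left with $p_Nq_{N+1}=0$ on $\mathbb R^d$, which gives $q_{N+1}=0$.

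The image has frequencies in $(\xi+B+F)\cap(U+K)$. Comparing dimensions and integrating with (7), we get

$$\#B\,(\Delta+|K|)\le\#(B+F)\,|U+K| .$$

For large boxes, this contradicts the choice of $U$. Hence $\mathcal E$ is null.

Now let the lattices be independent, and let $t,t'$ be two families of shifts. There is a character $\chi$ of $\sum_j\Lambda_j^*$ such that $\chi(\gamma)=e(\gamma\cdot(t_j-t_j'))$ on each $\Lambda_j^*$. Extend it to a character of the discrete group $\mathbb R^d$. If $a$ solves the equations $T_ja=0$ for the shifts $t$, then $\chi a$ solves them for $t'$. So $\mathcal E$ is either empty or the whole space. Being null, it is empty.

Part 2. Let $K_j$ be bounded fundamental domains. Choose a finite set $F$ such that, for every $j$, each point of $U$ can be moved into $K_j$ by adding an element of $F\cap\Lambda_j^*$. Let $B$ be a box of the group generated by $F$.

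For a polynomial with frequencies in $(\xi+B)\cap U$, vanishing on $X_j$ imposes at most $\#((\xi+B+F)\cap K_j)$ linear equations. After integration in $\xi$, the number of unknowns is $\#B\,|U|$ and the total number of equations is at most $\#(B+F)\,\Delta$. For a large box and some $\xi$, there are more unknowns than equations. $\square$

## 4 Application to Super-Resolution

### 4.1 Number of Images Needed to Remove Outliers

**Theorem 3.** *Consider the model (1) with arbitrary rotations.*

1. *Suppose that*
$$N-2N_c>M^2+2\sqrt2\,M. \tag{12}$$
*For almost all translations, and for all translations if the rotations are independent, every minimizer $\tilde u$ of (2) satisfies*
$$\|\tilde u-u_0\|_2\le C\Big(\sum_{j\notin\mathcal S}\|n_j\|_2^2\Big)^{1/2}$$
*for every square integrable HR image $u_0$ and every contamination of a set $\mathcal S$ of at most $N_c$ images. The constant $C$ depends only on $M$, $N_c$ and the motions.*
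2. *If $N-2N_c<M^2$, then no method recovers every $u_0$ from every such contamination, whatever the translations and even without noise.*

*Proof.* Part 1. The disc $K$ of radius $1/\sqrt2$ contains the fundamental domain $R_j[-\frac12,\frac12)^2$ of each dual lattice. Moreover $|\Omega_M+K|-|K|=M^2+2\sqrt2M$. By Theorem 2, for the stated translations, every subfamily of $N-2N_c$ grids is $\Omega_M$-stable. There are finitely many subfamilies, so they share a constant.

Each least squares problem in (2) with finite cost is then coercive, so a minimizer exists. At least $N-2N_c$ images are retained in both $\Phi(\tilde u)$ and $\Phi(u_0)$. Stability on these images gives

$$\|\tilde u-u_0\|_2\le C\big(\Phi(\tilde u)+\Phi(u_0)\big)\le2C\,\Phi(u_0),$$

and $\Phi(u_0)$ is at most the norm of the noise on the clean images.

Part 2. Apply the second part of Theorem 2 to the interior of $\Omega_M$ and to the first $\max(N-2N_c,0)$ grids. Multiply the resulting polynomial by a Schwartz function with small spectrum, and take a nonzero real or imaginary part. We obtain an HR image $u\ne0$ with $A_ju=0$ for all but at most $2N_c$ indices. Split these indices into two sets of size at most $N_c$. Put $w_j=A_ju$ on the first set and $w_j=0$ for all other $j$. These data are compatible with both $u_0=0$ and $u_0=u$. $\square$

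*Remark 1.* A condition valid for all rotations needs a term of order $M$. Take every $\theta_j=\pi/4$. Some coset of the dual lattice has at least $\lceil\sqrt2M\rceil^2/2$ points in the interior of $\Omega_M$, and each image imposes only one equation on these frequencies. Recovery thus requires $N-2N_c\ge\lceil\sqrt2M\rceil^2/2$, which exceeds $M^2+M$ for infinitely many $M$.

*Remark 2.* With independent rotations, no translation is needed: the theorem covers a camera that only turns about its optical axis.

*Remark 3.* Stability is local. Since (12) is strict, each of the subfamilies above is stable for a slightly larger square. Let $\phi$ be a Schwartz window with small spectrum and $\phi(0)=1$. Applying stability to $u\,\phi(\cdot-x)$ gives $|u(x)|^2\le C\sum_y|u(y)|^2|\phi(y-x)|^2$, where $y$ runs over the samples of the subfamily. This holds for every bounded HR image, including periodic images of any size, with the same constant.

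### 4.2 Number of Images Needed by the L1 Fit

From now on, all constants are absolute.

**Theorem 4.** *There are constants $c,C,M_0>0$ such that the following holds in the model (1) for $M\ge M_0$.*

1. *Let the rotations be independent and the translations arbitrary. If $N\le\exp(cM^2\sqrt{\log M})$, the $L^1$ fit forgives no nonempty set of images. Moreover, for every $N$, the $L^2$ condition number of $A$ is at least $\exp(cM^2\sqrt{\log M})$.*
2. *Let the angles be drawn independently and uniformly in $[0,2\pi)$. If $N_c\ge1$ and $N\ge N_c\exp(CM^2\log M)$, then with probability at least $1-e^{-\sqrt N}$, for all translations, the $L^1$ fit forgives every set of at most $N_c$ images.*

**Necessary Condition.** Somewhere in the plane, the grids are almost rotated copies of each other about a common center. Their points then lie near a small number of concentric circles, and we build an image that vanishes on these circles.

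*Proof of part 1.* Let $z=(\frac12,\frac12)$. Let $m(s)$ be the number of distinct values $\rho=|k+z|\le s$ with $k\in\mathbb Z^2$. Each $4\rho^2$ is a sum of two squares. By E. Landau's theorem [19], there are $O(y/\sqrt{\log y})$ such integers up to $y$. Thus $m(s)\le Cs^2/\sqrt{\log(2+s)}$.

Let $r=c_0M\sqrt{\log M}$ and $n=\lfloor Mr\rfloor$. Both $m(r)$ and

$$\sum_{\rho\le r}\log(r^2/\rho^2)=2\int_0^r m(s)\,\frac{ds}s$$

are at most $Cr^2/\sqrt{\log r}$. If $c_0$ is small enough and $M$ is large, they are at most $n/4$. Define

$$f(x)=\operatorname{sinc}(Mx_1/n)^n\,\operatorname{sinc}(Mx_2/n)^n\prod_{\rho\le r}\Big(1-\frac{|x|^2}{\rho^2}\Big).$$

For $|x|>r$, the product of the sinc factors has modulus at most $(\sqrt2n/(\pi M|x|))^n\le(r/(2|x|))^n$. The polynomial factor has modulus at most $e^{n/4}(|x|/r)^{n/2}$. Hence

$$|f(x)|\le(2/3)^n(r/|x|)^{n/2}\qquad\text{for }|x|>r .$$

So $f$ is an integrable HR image with $f(0)=1$. For every rotation $R$, it vanishes at all points $R(k+z)$ of modulus at most $r$. Therefore

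$$\sum_{k\in\mathbb Z^2}|f(R(k+z))|\le\eta:=Cr^2(2/3)^n\le\exp(-c'M^2\sqrt{\log M}) \tag{13}$$

for some $c'>0$.

Let $u=f(\cdot-x)$. The norm $\|A_ju\|_1$ is a continuous function of $t_j-x$ modulo $R_j\mathbb Z^2$. By independence and Kronecker's theorem, the points $(t_j-x)_j$ are dense in $\prod_j\mathbb R^2/R_j\mathbb Z^2$ as $x$ ranges over the plane.

Fix an index $i$. Choose $x$ so that, modulo the lattices, $t_i-x$ is close to $0$ and $t_j-x$ is close to $R_jz$ for $j\ne i$. Then $\|A_iu\|_1\ge1/2$, and $\|A_ju\|_1\le2\eta$ for $j\ne i$. If $N\le1/(4\eta)$, property (3) fails for every $\mathcal S$ that contains $i$.

For the condition number, choose $x$ so that $t_j-x$ is close to $R_jz$ for all $j$. Then $\|Au\|_2\le2\eta\sqrt N$, while $1=f(0)\le M\|u\|_2$. On the other hand, the mean value over $x$ of $\|Af(\cdot-x)\|_2^2$ is $N\|f\|_2^2$, so $\|A\|\ge\sqrt N$. The condition number is at least $1/(2\eta M)$. Both claims follow with $c=c'/2$. $\square$

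**Sufficient Condition.** We now show that no choice of translations is much worse than the concentric one.

**Proposition 1.** *For large $M$, there is an integer $q\le CM^2\log M$ with the following property. If $\theta_j\in[2\pi(j-1)/q,\,2\pi j/q)$ for $j=1,\dots,q$, then for all translations and all integrable HR images,*

$$\|u\|_1\le\exp(CM^2\log M)\sum_{j=1}^q\|A_ju\|_1. \tag{14}$$

*Proof.* Let $\kappa$ be an integer constant, to be fixed in Step 3. Set

$$\varepsilon=\frac1{\kappa M},\qquad r=\lceil2\kappa M\log M\rceil,\qquad q=r/\varepsilon .$$

For large $M$ we have $\varepsilon r\ge\log r\ge1$. Let $Q$ be a square of side $r$, cut into $q^2$ cells of side $\varepsilon$. The constants in Steps 1 and 2 do not depend on $\kappa$.

*Step 1: a fixed proportion of the cells contain a sample.* We count ordered pairs of samples that lie in the same cell. Fix $i$ and $j$. Subtracting one such pair in $X_i\times X_j$ from the others maps these pairs injectively to solutions $(k,l)\in\mathbb Z^2\times\mathbb Z^2$ of

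$$|k|,|l|\le2r,\qquad|R_ik-R_jl|\le3\varepsilon. \tag{15}$$

The translations do not appear in (15). If $l=0$, then $k=0$. For fixed $i$, $k$ and $l\ne0$, the admissible angles $\theta_j$ lie in an arc of length $C\varepsilon/|l|$. This leaves at most $Cq\varepsilon/|l|+2\le Cr/|l|$ indices $j$.

Let $s\le2r$ be a power of two, and consider the pairs with $s\le|l|<2s$ and $\big||k|-|l|\big|\le3\varepsilon$. The integer vectors $y=k-l$ and $v=k+l$ satisfy $|y|,|v|\le5s$ and $|y\cdot v|\le15\varepsilon s$. There are $O(s^2)$ such pairs with $y=0$.

Otherwise, write $y=gy_0$ with $y_0$ primitive and $g\ge1$ an integer. The integer $y_0\cdot v$ takes at most $1+30\varepsilon s/g$ values, each for at most $15s/|y_0|$ vectors $v$. Since $\sum_{0<|y_0|\le5s/g}|y_0|^{-1}\le Cs/g$, the number of pairs $(k,l)$ is at most

$$Cs^2+C\sum_{g\le5s}\Big(1+\frac{\varepsilon s}g\Big)\frac{s^2}g\le Cs^2(\log r+\varepsilon s)\le Cs^2\varepsilon r .$$

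Summing over $i$, $j$ and $s$, the number of pairs of samples in a common cell is at most

$$q^2+Cq\sum_s\frac rs\,s^2\varepsilon r\le q^2+Cq\varepsilon r^3\le Cr^4 .$$

The square $Q$ contains at least $qr^2/2$ samples, counted with multiplicity. By the Cauchy–Schwarz inequality, at least $c_1q^2$ cells are occupied, with $c_1>0$.

*Step 2: polynomials.* We follow Yomdin's discrete Remez argument [20]. Let $P$ be a real algebraic polynomial of degree at most $D$. Let $\mu$ exceed the maximum of $|P|$ on the samples in $Q$. Excluding finitely many values of $\mu$, we may assume that $P^2-\mu^2$ does not vanish identically on any of the $2(q+1)$ lines of the subdivision.

The set $\{P^2=\mu^2\}$ meets each of these lines in at most $2D$ points. It has at most $2D(4D-1)$ connected components [21]. If it meets a cell, it either meets the boundary of that cell or has a component inside it. It therefore meets at most $C(Dq+D^2)$ cells.

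This number is at most $c_1q^2/2$ when $D\le c_2q$, for a suitable $c_2>0$. On the other occupied cells, $|P|<\mu$. The Brudnyi–Ganzburg inequality [22] states that $\sup_Q|P|\le(8|Q|/|E|)^D\sup_E|P|$ for every $E\subset Q$ of positive measure. With $C_2=16/c_1$, we conclude that

$$\sup_Q|P|\le C_2^D\max_{X\cap Q}|P|\qquad\text{if }D\le c_2q. \tag{16}$$

*Step 3: images.* Fix an integer $C_3\ge2e\pi C_2$, and then $\kappa\ge C_3/c_2$. Let $D=C_3Mr$, so that $D\le c_2q$.

Tile the plane with squares $Q$ of side $r$. Let $P_Q$ be the Taylor polynomial of $u$ of degree $D-1$ at the center of $Q$, and let $\delta_Q=\sup_Q|u-P_Q|$. Taylor's formula and (4) give

$$\sum_Q\delta_Q\le\Big(\frac r2\Big)^D\sum_{|\alpha|=D}\frac1{\alpha!}\sum_Q\sup_Q|\partial^\alpha u|\le CM^2\frac{(\pi Mr)^D}{D!}\|u\|_1\le CM^2(2C_2)^{-D}\|u\|_1 .$$

Applying (16) to each $P_Q$, we obtain

$$\|u\|_1\le r^2C_2^D\sum_Q\Big(\max_{X\cap Q}|u|+2\delta_Q\Big)\le r^2C_2^D\sum_{j=1}^q\|A_ju\|_1+Cr^2M^22^{-D}\|u\|_1 .$$

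For large $M$, the last term is at most $\|u\|_1/2$. Since $D=O(M^2\log M)$, this proves (14). $\square$

*Proof of part 2 of Theorem 4.* By Chernoff's bound, each of the $q$ arcs of Proposition 1 contains at least $N/(2q)$ angles, except with probability at most $qe^{-N/(8q)}\le e^{-\sqrt N}$. We can then form $\lfloor N/(2q)\rfloor$ disjoint groups of images, each satisfying (14) for all translations.

If the constant in the theorem is large enough, summing (14) over these groups and using (4) gives

$$\sum_{j=1}^N\|A_ju\|_1>2N_c\max_j\|A_ju\|_1\qquad\text{for all }u\ne0 .$$

This implies (3) for every set of at most $N_c$ images. $\square$

*Remark 4.* The exponential cost is due to the rotations. Without them, take the $4M^2$ shifts whose grids form $(2M)^{-1}\mathbb Z^2$. The oversampled Shannon formula gives $\sum_j\|A_ju\|_1\ge cM^2\|u\|_1$. By (4), repeating each shift $CN_c$ times yields (3) with $N=O(M^2N_c)$.

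## 5 Conclusion

Stable sampling on a finite union of lattices is decided by trigonometric polynomials, up to the boundary of the spectrum. For almost all shifts, it holds at Landau's density plus a boundary term. In band-limited SR with arbitrary known rotations and almost all translations, $2N_c+M^2+O(M)$ images are therefore necessary and sufficient to remove $N_c$ contaminated ones without regularization. With random rotations, the $L^1$ fit needs $\exp(M^{2+o(1)})$ images to guarantee the removal of one over the whole plane.

Two questions remain open. The first is to give an explicit noise constant under (12). The second is to close the gap of $\sqrt{\log M}$ between the exponents in Theorem 4. As in the distinct distances problem [23], this gap comes from comparing the number of distances in a grid with a second moment bound.

## References

1. Farsiu, S., Robinson, M.D., Elad, M., Milanfar, P.: Fast and robust multiframe super resolution. IEEE Trans. Image Process. **13** (2004) 1327–1344
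2. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inf. Theory **51** (2005) 4203–4215
3. Traonmilin, Y., Ladjal, S., Almansa, A.: Outlier removal power of the L1-norm super-resolution. In: SSVM (2013) 198–209
4. Traonmilin, Y., Ladjal, S., Almansa, A.: On the amount of regularization for super-resolution interpolation. In: EUSIPCO (2012)
5. Champagnat, F., Le Besnerais, G., Kulcsár, C.: Statistical performance modeling for superresolution: a discrete data-continuous reconstruction framework. J. Opt. Soc. Am. A **26** (2009) 1730–1746
6. Papoulis, A.: Generalized sampling expansion. IEEE Trans. Circuits Syst. **24** (1977) 652–654
7. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. **117** (1967) 37–52
8. Beurling, A.: Collected Works, Vol. 2: Harmonic Analysis. Birkhäuser (1989)
9. Walnut, D.: Nonperiodic sampling of bandlimited functions on unions of rectangular lattices. J. Fourier Anal. Appl. **2** (1996) 435–452
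10. Behmard, H., Faridani, A.: Sampling of bandlimited functions on unions of shifted lattices. J. Fourier Anal. Appl. **8** (2002) 43–58
11. Unnikrishnan, J., Vetterli, M.: Sampling high-dimensional bandlimited fields on low-dimensional manifolds. IEEE Trans. Inf. Theory **59** (2013) 2103–2127
12. Matei, B., Meyer, Y.: Simple quasicrystals are sets of stable sampling. Complex Var. Elliptic Equ. **55** (2010) 947–964
13. Olevskii, A., Ulanovskii, A.: Functions with Disconnected Spectrum: Sampling, Interpolation, Translates. AMS (2016)
14. Malykhin, Yu.V., Ryutin, K.S.: Concentration of the $L_1$-norm of trigonometric polynomials and entire functions. Sb. Math. **205** (2014) 1620–1649
15. Areshidze, N.: Sharp $L^1$ concentration inequalities for trigonometric polynomials. arXiv:2612.43261
16. Elek, G.: On the analytic zero divisor conjecture of Linnell. Bull. London Math. Soc. **35** (2003) 236–238
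17. Klassert, S., Lenz, D., Stollmann, P.: Discontinuities of the integrated density of states for random operators on Delone sets. Comm. Math. Phys. **241** (2003) 235–243
18. Mahler, K.: On some inequalities for polynomials in several variables. J. London Math. Soc. **37** (1962) 341–344
19. Landau, E.: Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. Arch. Math. Phys. **13** (1908) 305–312
20. Yomdin, Y.: Remez-type inequality for discrete sets. Israel J. Math. **186** (2011) 45–60
21. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. **15** (1964) 275–280
22. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. **7** (1973) 345–356
23. Guth, L., Katz, N.H.: On the Erdős distinct distances problem in the plane. Ann. of Math. **181** (2015) 155–190
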